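\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\FS}{\mathrm{FS}}
\newcommand{\LRU}{\mathrm{LRU}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\done}{\hfill$\square$\medskip}
\newcommand{\lead}[1]{\medskip\noindent\textit{#1}}

\begin{document}

\title{To match the best block code on every sequence, a quantizer feeding LZ78 needs exponential memory: the exact trade-off for Hamming distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ziv showed that an adaptive quantizer of $L$-vectors, followed by the constrained-dictionary algorithm LZ78(LRU), competes with the best lossy code for $L$-vectors on any individual sequence. In this note it is determined how far the memory of such a quantizer can be reduced.

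Let the alphabet have $A$ letters, let $h$ be the $A$-ary entropy function (continued by $1$ beyond its maximum), and let each $L$-vector be reproduced within Hamming distance $\delta L$, $0<\delta<1-1/A$. Allow a deterministic quantizer any fixed delay and $A^{\mu L}$ digits of memory, $0<\mu\le 1-h(\delta)$, with no limit on computation. It is demonstrated that the least possible worst-case redundancy over the best code for $L$-vectors tends, as $L\to\infty$, to
\[
\min\{h(2\delta),\,1-\mu\}-h(\delta).
\]
The lower bound holds whatever finite-state lossless encoder follows the quantizer; the worst sequence depends on $L$ and on the quantizer. The bound is attained by a zero-delay quantizer followed by LZ78(LRU) with Ziv's dictionary size. Thus vanishing worst-case redundancy takes doubly exponentially many states. For randomized quantizers the same formula holds with $2\delta$ replaced by $2\delta-\delta^2A/(A-1)$.

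In addition, for any distance measure under which every vector can be reproduced, and $0<\mu<1$, a deterministic quantizer attains redundancy $(1-\mu)/2+o(1)$. No smaller constant is valid for all alphabets.
\end{abstract}

\section{Introduction and Summary of Results:}

Let $\bA=\{0,\ldots,A-1\}$, $A\ge2$, with addition modulo $A$, and let an infinite sequence $\bx=X_1X_2\ldots$ be parsed into $L$-vectors $X_t\in\bA^L$. Logarithms and entropies are to base $A$, and lengths are counted in $A$-ary digits, so that a word of $b$ bits has length $b\log2$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$. They may depend on the fixed parameters $A,\delta,\mu,r$ below, but not on the sequence or the quantizer.

Let $d$ denote Hamming distance and $|e|$ the Hamming weight of a vector $e$. Put $\theta=1-1/A$ and
\[
h(t)=t\log(A-1)-t\log t-(1-t)\log(1-t)\quad(0\le t\le\theta),\qquad h(t)=1\quad(t\ge\theta).
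\]
Fix $0<\delta<\theta$ and let $R_0=1-h(\delta)$.

An \emph{$L$-code} is a prefix-free set of binary words $w$, each with a reproduction $c_w\in\bA^L$, such that every $X$ lies within $\delta L$ of some $c_w$. Let $\ell(X)$ be the length of the shortest such word, and let
\[
R_L(\bx)=\limsup_{n\to\infty}\ \min_{L\text{-codes}}\ \frac1{nL}\sum_{t=1}^n\ell(X_t).
\]
The $s$-state encoders of $L$-vectors in \cite{Z14} gain at most $(2\log s+O(\log L))/L$ over $R_L$, since two states and a length can be prefixed to each word.

A \emph{quantizer with memory $M$} is a machine with at most $A^M$ states and a fixed delay $m\ge0$. At step $t$ it reads $X_t$, emits a vector and changes state. The vector emitted at step $t+m$ is denoted by $Z_t$, and $d(X_t,Z_t)\le\delta L$ is required for every input. A \emph{randomized} quantizer may also toss fresh private coins at each step, and must meet the distance constraint for all their outcomes. The output $\bz=Z_1Z_2\ldots$ is then compressed losslessly.

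Let $\FS(\bz)$ be the finite-state compressibility of $\bz$ \cite{ZL}. Let $\LRU_L(\bz)$ be the upper limit of the compression ratio of LZ78(LRU), run as in \cite{Z14} on the alphabet $\bA^L$ with $D=2^{L^3}$ entries. This is an information-lossless finite-state encoder, so $\FS(\bz)\le\LRU_L(\bz)$.

In \cite{Z14}, a long frame of vectors is clustered greedily, which brings its empirical entropy within a constant of the optimum. (The sharp constant for this rule is given in \cite{CFJ}.) The guarantee is uniform in $\bx$, and the quantizer is said there to have $O(A^{2L})$ states. The same cascade is studied by Yang and Kieffer \cite{YK} and by Merhav \cite{M}, whose converse bounds do not depend on the number of states of the quantizer.

At the other extreme, a fixed dithered quantizer followed by lossless coding has bounded loss under squared error \cite{Z85,ZF}. Bounded-loss results for deterministic causal scalar quantizers, based on counting the cells that an interval meets, appear in \cite{CH}. The question here is what can be guaranteed with a given amount of memory.

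To state the answer, let $a*b=a+b-ab/\theta$, and let
\[
\sigma=2\delta\ \text{ for deterministic quantizers},\qquad
\sigma=\delta*\delta\ \text{ for randomized quantizers}.
\]
For $0<\mu\le R_0$ put
\[
\gamma=h(\sigma)-h(\delta),\qquad \Delta=\min\{\gamma,\,R_0-\mu\},
\]
\[
\varphi(r)=\min\{r+\gamma,\,R_0\},\qquad
\Phi(r)=\min\{(1+\Delta/\mu)\,r,\ \varphi(r)\}.
\]
Since $\varphi(\mu)=\mu+\Delta$ and $\varphi(r)/r$ is nonincreasing, $\Phi(r)=r\varphi(\mu)/\mu$ for $r\le\mu$, and $\Phi(r)=\varphi(r)$ for $r\ge\mu$. The function $\Phi$ is concave and nondecreasing, and $\Phi(r)-r$ attains its maximum $\Delta$ at $r=\mu$.

It is shown below that, with memory $A^{\mu L}$, the best ratio that can be guaranteed on sequences with $R_L(\bx)\approx r$ is asymptotically $\Phi(r)$. Theorems 1 and 2 are the lower bounds, and Theorem 3 is the construction. In particular,
\begin{equation}\label{main}
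\lim_{L\to\infty}\ \inf_{\text{quantizers}}\ \sup_{\bx}\ \big[\,\mathbb E\,\FS(\bz)-R_L(\bx)\big]
=\Delta=\min\{h(\sigma),1-\mu\}-h(\delta),
\end{equation}
where the expectation is over the coins, if any. The same holds with $\LRU_L$ in place of $\FS$. Theorem 4 treats general distance measures.

For example, let $A=2$ and $\delta=0.1$. The deterministic redundancy stays at $0.253$ bit per letter for all $\mu\le0.278$, and then falls linearly to zero at $\mu=0.531$. Coins lower the initial value to $0.211$.

The quantity $h(\delta*\delta)-h(\delta)$ is known from Zamir's minimax-capacity upper bound on the Wyner--Ziv rate loss \cite{Za}. The quantity $h(2\delta)-h(\delta)$ is the exponent that vertex isoperimetry \cite{H} gives for the \emph{mean} number of quantizer cells met by a ball. A bound on the mean is not enough here, since it might be due to rare balls, which a quantizer can avoid most of the time by shifting its cells. The main step, Lemma 4, gives the same exponent for \emph{almost every} ball, and for covers of arbitrary multiplicity.

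\lead{Some standard facts.}
A ball of radius $tn$ in $\bA^n$ has at most $A^{nh(t)}$ points, and $A^{nh(t)+o(n)}$ points for fixed $t$. Let $V(\rho)$ denote the size of a ball of radius $\rho$ in $\bA^L$. By the bounded-differences inequality \cite{Mc}, two sets $E,F\subset\bA^n$ at distance at least $t$ have uniform probabilities that satisfy
\begin{equation}\label{conc}
P(E)P(F)\le e^{-t^2/n}.
\end{equation}
Throughout, $\rho^*=\sigma L+L^{2/3}$.

\begin{lemma}
Let $c(1),\ldots,c(K)$ be independent and uniform on $\bA^L$. With probability $1-o(1)$, uniformly in $K$, every ball of radius $\rho^*$ contains $c(i)$ for at most
$\Lambda=L^2\max\{1,KV(\rho^*)A^{-L}\}$
indices $i$. If $K\ge L^2A^L/V(\delta L)$, then with probability $1-o(1)$ every vector is within $\delta L$ of some $c(i)$.
\end{lemma}

\pf A given ball violates the first claim with probability at most $(e/L^2)^{L^2}$. A given vector violates the second with probability at most $e^{-L^2}$. There are $A^L$ of each. \done

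\begin{lemma}
A random infinite sequence of letters $\bz$ satisfies $\mathbb E\,\FS(\bz)\ge\limsup_n H(z_1^n)/n$.
\end{lemma}

\pf Let $\mathrm{LZ}(z_1^n)$ be the code length of unrestricted LZ78. By \cite{ZL}, it is at most a constant times $n$, and $\limsup_n\mathrm{LZ}(z_1^n)/n\le\FS(\bz)$. The code is one-to-one for each $n$, so its mean length falls short of $H(z_1^n)$ by at most a constant times $\log n$. Now apply the reverse Fatou lemma. \done

\lead{The cells met by a typical ball.}
A \emph{cover of radius $\rho$} is a finite family of nonempty sets $\Gamma_u\subset\bA^L$, repetitions allowed, whose union is $\bA^L$, and such that each $\Gamma_u$ lies within distance $\rho$ of a centre $z_u$. Let
\[
n_t(y)=\#\{u:\ d(y,\Gamma_u)\le t\}.
\]
Recall that $h'(b)=\log\frac{(A-1)(1-b)}{b}$ for $0<b\le\theta$.

\begin{lemma}
Let $0<b\le\theta$, and let $w\ge1$ be an integer with $\rho+w\le bL-1$. For any cover of radius $\rho$, at least a fraction $1/(2L)$ of the vectors $y$ satisfy
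\[
\log n_w(y)\ge\log n_0(y)+w\,h'(b)-\log(2L).
\]
\end{lemma}

\pf Let $\beta=A^{-h'(b)}\le1$ and $d_u(y)=d(y,\Gamma_u)$. Put $\omega_u(y)=\beta^{d_u(y)}$ if $d_u(y)\le w$, and $\omega_u(y)=0$ otherwise. Let $F(y)=\sum_u\omega_u(y)$, so that $F(y)\ge n_0(y)\ge1$. Draw $Y$ uniformly, and then draw $U=u$ with probability $\omega_u(Y)/F(Y)$. We claim that for each coordinate $i$,
\begin{equation}\label{coord}
P\big(z_{U,i}=Y_i,\ d_U(Y)<w\big)\le1-b.
\end{equation}

Fix the other coordinates of $Y$, and let $y^a$ be the resulting vector with $i$-th letter $a$. Let $G_a$ be the sum of $\omega_u(y^a)$ over those $u$ with $z_{u,i}=a$ and $d_u(y^a)<w$, and let $G=\sum_aG_a$. For such a $u$ and any $a'$ we have $d_u(y^{a'})\le d_u(y^a)+1\le w$, hence $\omega_u(y^{a'})\ge\beta\omega_u(y^a)$. Different letters $a$ involve disjoint sets of indices $u$. Therefore
\[
F(y^a)\ge G_a+\beta(G-G_a).
\]
The conditional probability of the event in (\ref{coord}) is zero if $G=0$. Otherwise, by the concavity of $\psi(t)=t/(\beta+(1-\beta)t)$, it is
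\[
\frac1A\sum_a\frac{G_a}{F(y^a)}\le\frac1A\sum_a\psi\Big(\frac{G_a}{G}\Big)\le\psi\Big(\frac1A\Big)=\frac1{1+(A-1)\beta}=1-b.
\]
This proves (\ref{coord}).

On the other hand, $d(Y,z_U)\le\rho+w\le bL-1$ always. Let $p=P(d_U(Y)=w)$. Summing (\ref{coord}) over $i$ gives
\[
(1-p)\big((1-b)L+1\big)\le(1-b)L,
\]
so $p\ge1/L$. Hence $P(d_U(Y)=w\mid Y=y)\ge1/(2L)$ for at least a fraction $1/(2L)$ of the $y$. For these, $\beta^wn_w(y)\ge F(y)/(2L)\ge n_0(y)/(2L)$. \done

\begin{lemma}
For any cover of radius $\delta L$, all but a fraction $1/(2L)$ of the vectors $y$ satisfy
\[
\log n_{\delta L}(y)\ge\log n_0(y)+L\big(h(2\delta)-h(\delta)\big)-o(L),
\]
where the $o(L)$ term does not depend on the cover.
\end{lemma}

\pf Let $\tau=\min\{\delta,\theta-\delta\}$, so that $h(\delta+\tau)=h(2\delta)$. Let $\alpha=1/(4L)$ and $g=\lceil L^{2/3}\rceil$. If $d(y,y')\le g$, then $n_{t+g}(y)\ge n_t(y')$. So by (\ref{conc}), for large $L$ and all $t,v$,
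\begin{equation}\label{blow}
P(\log n_t\ge v)\ge\alpha\quad\Longrightarrow\quad P(\log n_{t+g}\ge v)\ge1-\alpha.
\end{equation}

Fix an integer $\nu\ge1$. For large $L$ and $0\le j\le\nu$, put
\[
w=\lfloor\tau L/\nu\rfloor-2g,\qquad t_j=g+j(w+g),\qquad b_j=\delta+j\tau/\nu.
\]
Then $t_j\le j\tau L/\nu$ for $j\ge1$. Let $v_0$ be the largest number with $P(\log n_0\ge v_0)\ge\alpha$, so that $P(\log n_0>v_0)<\alpha$. Let $v_j=v_{j-1}+wh'(b_j)-\log(2L)$. We show by induction that
\[
P(\log n_{t_j}\ge v_j)\ge1-\alpha.
\]

For $j=0$ this follows from (\ref{blow}). For $j\ge1$, the $t_{j-1}$-neighbourhoods of the sets $\Gamma_u$ form a cover of radius $\rho=\delta L+t_{j-1}$, and $\rho+w=\delta L+t_j-g\le b_jL-1$. Lemma 3 for this cover shows that $\log n_{t_{j-1}+w}\ge\log n_{t_{j-1}}+v_j-v_{j-1}$ with probability at least $2\alpha$. By the induction hypothesis, $\log n_{t_{j-1}+w}\ge v_j$ with probability at least $\alpha$, and (\ref{blow}) completes the step.

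Since $t_\nu\le\delta L$, with probability at least $1-2\alpha$,
\[
\log n_{\delta L}-\log n_0\ge v_\nu-v_0=L\,\frac\tau\nu\sum_{j=1}^\nu h'(b_j)-o(L).
\]
The Riemann sum tends to $h(\delta+\tau)-h(\delta)$ as $\nu\to\infty$, and $\nu$ was arbitrary. \done

Because Lemma 4 allows arbitrary multiplicities, it extends to any number of vectors that are quantized jointly.

\begin{lemma}
Let $q:(\bA^L)^k\to(\bA^L)^k$ satisfy $d(x_j,q(x)_j)\le\delta L$ for all $x$ and $j$. Let $\mathcal N(y)$ be the number of distinct values $q(x)$ over all $x$ with $d(x_j,y_j)\le\delta L$, $j=1,\ldots,k$. Then, uniformly in $k$ and $q$, at least half of the $y\in(\bA^L)^k$ satisfy
\[
\log\mathcal N(y)\ge kL\big(h(2\delta)-h(\delta)-o(1)\big).
\]
\end{lemma}

\pf Define $\mathcal N_j(y)$ in the same way, with the further restriction that $x_i=y_i$ for $i>j$. Then $1=\mathcal N_0\le\cdots\le\mathcal N_k=\mathcal N$.

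Fix $j$ and all $y_i$, $i\ne j$. For a value $u$ of $q$, let $\Gamma_u$ consist of the $j$-th components of those $x\in q^{-1}(u)$ with $d(x_i,y_i)\le\delta L$ for $i<j$ and $x_i=y_i$ for $i>j$. The nonempty $\Gamma_u$ form a cover of radius $\delta L$, with centres $u_j$. For this cover, $n_0(y_j)=\mathcal N_{j-1}(y)$ and $n_{\delta L}(y_j)=\mathcal N_j(y)$.

Thus each increment $\log\mathcal N_j-\log\mathcal N_{j-1}$ violates the bound of Lemma 4 with probability at most $1/(2L)$. By Markov's inequality, with probability at least $1/2$ no more than $k/L$ increments violate it. Summing the others proves the lemma. \done

\lead{The lower bounds.}
The hard sequences will be clustered around random centres, too many for the quantizer to remember.

\begin{theorem}
Let $0<\mu\le R_0$, $0<r\le R_0$ and $\sigma=2\delta$. For every deterministic quantizer with memory $A^{\mu L}$ there is a sequence $\bx$ with
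\[
R_L(\bx)\le r+o(1),\qquad \FS(\bz)\ge\Phi(r)-o(1).
\]
\end{theorem}

\pf Let $M=\lceil A^{\mu L}\rceil$. First, the delay satisfies $m\le M$ for large $L$. Indeed, for independent uniform inputs, $Z_1^m$ depends on $X_1^m$ only through the state after $m$ steps, so $M\ge I(X_1^m;Z_1^m)\ge mLR_0$.

Put $r'=\max\{r,\mu\}$ and $\kappa=r/r'$, so that $\Phi(r)=\kappa\varphi(r')$. Let
\[
k=LM,\qquad K=2L\lceil A^{r'L}\rceil\ge2k,\qquad p=m+\lceil k(1/\kappa-1)\rceil.
\]
The input will consist of \emph{periods}, each made of $k$ free vectors followed by $p$ zero vectors. Note that $k/(k+p)=\kappa+o(1)$, and that the reproductions of the free vectors are all emitted before the period ends.

Draw a list $C=(c(1),\ldots,c(K))$ as in Lemma 1. Let $\mathcal J$ be the set of $k$-tuples of distinct indices. Then $|\mathcal J|\ge(K/2)^k$, and for each $i\in\mathcal J$ the tuple $c(i)=(c(i_1),\ldots,c(i_k))$ is uniform on $(\bA^L)^k$. Also,
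\begin{equation}\label{expo}
\frac{\log(K/2)-\log\Lambda}{L}+\gamma\ \ge\ r'-\big(r'+h(\sigma)-1\big)^++\gamma-o(1)=\varphi(r')-o(1).
\end{equation}

The competing $L$-code has a one-bit word for the zero vector. For each index $a\le K$ and each $e\in\bA^L$, it also has a word with reproduction $c(a)+e$ and length at most
\begin{equation}\label{comp}
\log K+L\,h(|e|/L)+O(\log L).
\end{equation}

For a reachable state $s$, let $q_s$ map the free vectors of a period that starts in $s$ to their reproductions. Let $\mathcal G_s$ be the set of $y$ that satisfy the bound of Lemma 5 for $q_s$. Put $\eta=L^{-1/2}$, and call $i\in\mathcal J$ \emph{good} if $c(i)$ is within $\eta kL$ of $\mathcal G_s$ for every reachable $s$. By (\ref{conc}), a given $i$ fails to be good with probability at most
\[
2A^Me^{-\eta^2kL}=2A^Me^{-LM}=o(1).
\]
Hence we may fix $C$ so that at least half of $\mathcal J$ is good and the first claim of Lemma 1 holds.

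Let $\mathcal X$ be the set of $x\in(\bA^L)^k$ for which there are $i\in\mathcal J$ and $e=(e_1,\ldots,e_k)$ with
\begin{equation}\label{adm}
\sum_j|e_j|\le\eta kL,\qquad d\big(x_j,\,c(i_j)+e_j\big)\le\delta L\quad(j=1,\ldots,k).
\end{equation}
By (\ref{comp}) and the concavity of $h$, each $x\in\mathcal X$ costs the competitor at most $kL(r'+h(\eta)+o(1))$. So $R_L(\bx)\le\kappa r'+o(1)=r+o(1)$ whenever the free part of every period lies in $\mathcal X$.

Now fix $s$ and count the triples $(i,e,z)$ such that $z=q_s(x)$ for some $x$ satisfying (\ref{adm}). For each good $i$, choose $e$ of total weight at most $\eta kL$ with $c(i)+e\in\mathcal G_s$. This gives at least $\frac12(K/2)^kA^{kL(\gamma-o(1))}$ triples.

Given $z$, there are at most $A^{kLh(\eta)}$ choices of $e$. Given $e$ as well, each $c(i_j)$ lies within $2\delta L\le\rho^*$ of $z_j-e_j$, which leaves at most $\Lambda^k$ choices of $i$. By (\ref{expo}),
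\[
\log|q_s(\mathcal X)|\ge kL\big(\varphi(r')-o(1)\big)\qquad\text{for every reachable }s.
\]

Finally, generate $\bx$ at random. In a period that starts in state $s$, draw $z$ uniformly from $q_s(\mathcal X)$ and feed the quantizer a preimage of $z$ in $\mathcal X$. Given all the earlier periods, $z$ has entropy at least $kL(\varphi(r')-o(1))$. By Lemma 2, $\mathbb E\,\FS(\bz)\ge\kappa\varphi(r')-o(1)=\Phi(r)-o(1)$, and some realization of $\bx$ proves the theorem. \done

\begin{theorem}
Let $0<\mu\le R_0$, $0<r\le R_0$ and $\sigma=\delta*\delta$. For every randomized quantizer with memory $A^{\mu L}$ there is a sequence $\bx$, not depending on the coins, with
\[
R_L(\bx)\le r+o(1),\qquad \mathbb E\,\FS(\bz)\ge\Phi(r)-o(1).
\]
\end{theorem}

\pf Keep the periods, the parameters, the random list $C$ and the competing code of the last proof. The bounds $m\le M$ and (\ref{expo}) remain valid.

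In each period draw afresh a uniform $J\in\mathcal J$ and noise vectors $W=(W_1,\ldots,W_k)$. The noise letters are independent, each being $0$ with probability $1-\delta$ and otherwise uniform over the nonzero letters. The free part of the period is $X=c(J)+W$.

Each $X_j$ is within $\delta L$ of $c(J_j)+e$ for some $e$ of weight $(|W_j|-\lfloor\delta L\rfloor)^+$, and the mean of this weight is $O(\sqrt L)$. By (\ref{comp}), concavity and the strong law of large numbers, $R_L(\bx)\le r+o(1)$ almost surely.

Consider one period. Let $S$ be its initial state, $Z$ the reproduction of $X$, and $Q=Z-X$. The pair $(J,W)$ is independent of $(S,C)$, and $c(J)$ is uniform. Hence
\[
I(W;X,S)=H(X\mid S)-H(c(J)\mid S)\le kL-(kL-M)=M.
\]
Since $Q$ is produced from $(X,S)$ and fresh coins, and the $W_j$ are independent,
\[
\sum_jI(W_j;Q_j)\le I(W;Q)\le M=k/L.
\]
By Pinsker's inequality, the law of $(W_j,Q_j)$ is within total variation $O(L^{-1/2})$ of the product of its marginals, on the average over $j$.

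Let $(W',Q')$ have this product law; note that $|Q'|\le\delta L$. Given $Q'$ with $|Q'|=aL$, the mean of $|W'+Q'|$ is $(a*\delta)L\le\sigma L$. So $P(|W'+Q'|>\rho^*)=o(1)$ by Hoeffding's inequality.

Next, for a single coordinate $i$, the information $I(W'_i;W'_i+Q'_i)=H(W'_i+Q'_i)-H(Q'_i)$ is convex in the law of $Q'_i$. It is unchanged when the values of $Q'_i$ are permuted, because adding $W'_i$ just mixes that law with the uniform one. Averaging over the coordinates and over the permutations of the nonzero letters yields
\[
\frac1L\sum_iI(W'_i;W'_i+Q'_i)\ge h(a*\delta)-h(a),\qquad a=\mathbb E|Q'|/L\le\delta.
\]
The right side is a convex nonnegative function of $a\in[0,\theta]$ that vanishes at $\theta$. It is therefore nonincreasing, and at least $\gamma$ for $a\le\delta$. Thus $H(W'\mid W'+Q')\le L(h(\delta)-\gamma)$.

A change of $t$ in total variation changes these entropies by $O(tL+1)$. So, on the average over $j$,
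\[
P(|W_j+Q_j|>\rho^*)=o(1),\qquad H(W_j\mid W_j+Q_j)\le L(h(\delta)-\gamma)+o(L).
\]
Now $W_j+Q_j=Z_j-c(J_j)$. The first estimate, Lemma 1 and $\log K=O(L)$ give $H(J_j\mid Z_j,C)\le\log\Lambda+o(L)$, again on the average. Therefore, by (\ref{expo}),
\begin{align*}
H(Z\mid S,C)&\ge H(J,W)-H(J,W\mid Z,S,C)\\
&\ge k\log(K/2)+kLh(\delta)-\sum_j\big[H(J_j\mid Z_j,C)+H(W_j\mid W_j+Q_j)\big]\\
&\ge kL\big(\varphi(r')-o(1)\big).
\end{align*}
This bound is the same for all periods, and given $(S,C)$ the tuple $Z$ is independent of everything emitted in earlier periods. Lemma 2 gives $\mathbb E\,\FS(\bz)\ge\Phi(r)-o(1)$, the mean being over $\bx$ and the coins. These are independent, so some fixed $\bx$ satisfies both claims. \done

Take $r=\mu$ small in Theorem 1, and note that $\Phi(\mu)\ge\gamma$. It follows that for every $\epsilon>0$ and large $L$, a deterministic quantizer with $O(A^{2L})$ states has a sequence with $R_L(\bx)\le\epsilon$ and $\FS(\bz)\ge h(2\delta)-h(\delta)-\epsilon$. So no quantizer with the uniform guarantee of \cite{Z14} can have the number of states quoted there. This does not contradict Theorem 2 of \cite{Z14}, in which $\bx$ is fixed before $L$ grows.

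\lead{A quantizer that attains the bounds.}
Recall that each phrase of LZ78(LRU) is a longest dictionary match extended by one vector, and that it costs $\log D+L+O(1)$ digits. It enters the dictionary unless it has $L^6+1$ vectors. The next lemma holds whether a ``use'' refreshes only the new entry, also the matched entry, or all of its prefixes. Cut the sequence into \emph{frames} of $N=\lfloor D/L^7\rfloor$ vectors.

\begin{lemma}
Let $Z_1,\ldots,Z_N$ be a frame, and let $\sum_{Z\in\bA^L}A^{-\lambda(Z)}\le1$. The phrases that begin in the frame cost at most $(1+o(1))\sum_t\lambda(Z_t)+O(N)$ digits.
\end{lemma}

\pf A phrase inserts or refreshes at most $L^6+1$ entries, and $N(L^6+1)<D-1$. So an entry created in the frame survives to its end. Apart from at most $N/L^6$ phrases of length $L^6+1$, and one that crosses the end of the frame, the phrases are therefore distinct.

Let $y=\log N-10\log L$. By Kraft's inequality, at most $L^6A^y=N/L^4$ strings of at most $L^6$ vectors have total $\lambda$-length at most $y$. The number of phrases is thus at most $\sum_t\lambda(Z_t)/y+O(N/L^4)$. Each costs $y+O(L)$, and $y$ is of order $L^3$. \done

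Let $B_c=\{X:d(X,c)\le\delta L\}$ for $c\in\bA^L$. The next lemma uses no property of the sets $B_c$ other than their number. It combines three known devices: merge-and-reduce summaries \cite{BCEG}, multiplicative weights \cite{Li}, and online set cover.

The result needed on the last is due to Alon et al.\ \cite{AAABN}. Given a known family of $m'$ subsets of an $n'$-element set, a deterministic algorithm covers each presented element on arrival, never discards a chosen set, and chooses $O(\log m'\log n')$ times as many sets as the smallest cover of the presented elements.

\begin{lemma}
For each integer $1\le v\le A^L$ there is a deterministic \emph{filter}, with memory $O(vL^{18})$, that reads $N$ vectors, accepts or rejects each on arrival, and keeps a growing list of $O(vL^6)$ centres, such that:
\begin{enumerate}
\item an accepted vector lies in $B_c$ for a centre $c$ that is on the list by the end of the same step;
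\item each $B_c$, $c\in\bA^L$, contains at most $N/(vL)$ rejected vectors, counted with multiplicity.
\end{enumerate}
\end{lemma}

\pf Let $a(c)$ be the number of vectors in $B_c$ rejected so far. We first show how to estimate all the $a(c)$. Put $\xi=L^{-6}$, $\zeta=1/(4v)$ and $b=vL^{14}$.

Rejected vectors are collected in a buffer, which receives height $0$ when it holds $b$ vectors. Two buffers of height $i$ are replaced by one of height $i+1$, again of $b$ vectors. These are chosen so that
\[
|p'(c)-p(c)|\le\xi\,(p(c)+\zeta)\qquad\text{for all }c,
\]
where $p(c)$ and $p'(c)$ are the fractions of the $2b$ old vectors and of the $b$ new ones that lie in $B_c$. Such a choice exists: by Bernstein's inequality, sampling with replacement fails with probability at most $2A^Le^{-\xi^2\zeta b/3}=2A^Le^{-L^2/12}<1$. Take the first valid choice in a fixed order.

Let $\tilde a(c)$ count the stored vectors in $B_c$, with weight $2^i$ at height $i$ and weight $1$ in the unfinished buffer. Heights never exceed $L^3$, so the buffers occupy $O(vL^{18})$ digits. A replacement changes $p(c)+\zeta$ by a factor in $[1-\xi,1+\xi]$. By induction on the height, its value for any buffer is within a factor $1\pm2L^{-3}$ of its value for the vectors which that buffer represents. Summing over the buffers, with $T=N/(vL^3)\ge1$,
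\begin{equation}\label{sk}
|\tilde a(c)-a(c)|\le2L^{-3}\big(a(c)+\zeta N\big)\le T\qquad\text{whenever }a(c)\le TL^2.
\end{equation}

Define $\omega(c)=A^{-L}2^{a(c)/T}$ and $\tilde\omega(c)=A^{-L}2^{\tilde a(c)/T}$. The filter accepts $X$ if and only if
\[
\sum_{c:\,X\in B_c}\tilde\omega(c)\ge1.
\]
By induction, $a(c)\le TL^2=N/(vL)$ at all times. Indeed, if $X\in B_c$ is rejected then $\tilde a(c)<TL\log_2A$, so by (\ref{sk}) the new value of $a(c)$ is at most $T(L\log_2A+2)\le TL^2$. This proves 2), and shows that $\omega$ and $\tilde\omega$ always agree within a factor of $2$.

A rejection multiplies weights $\omega(c)$ of total less than $2$ by $2^{1/T}\le1+1/T$. The final total weight is therefore $\Omega\le1+2N/T=O(vL^3)$. The weights $\omega$ never decrease, so the sets $B_c$ that contain any given accepted vector have final weight at least $1/2$.

Draw $\lceil3\Omega L\ln A\rceil$ centres independently, in proportion to the final weights. A given accepted vector is left uncovered with probability less than $A^{-L}$. Hence all the accepted vectors can be covered by $O(vL^4)$ of the sets $B_c$.

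Each accepted vector that is not yet covered is passed to the algorithm of \cite{AAABN}, with $m'=n'=A^L$. The centres that it chooses form the list, and there are $O(vL^6)$ of them. Each vector passed adds a centre, and the sequence of these vectors determines the state of that algorithm. Storing it takes $O(vL^7)$ digits. \done

By Lemma 1, fix a list $C_0$ of $A^{R_0L+o(L)}$ vectors such that every $X$ is within $\delta L$ of a member $f(X)$, and every ball of radius $\rho^*$ contains at most $A^{\gamma L+o(L)}$ members. Let $j^*=\lfloor\mu L-19\log L\rfloor$. The quantizer operates as follows:
\begin{enumerate}
\item At the start of each frame, reset the filters $j=0,1,\ldots,j^*$, where filter $j$ has $v=A^j$.
\item In the randomized case, also draw a uniform isometry $\pi$ of $\bA^L$, namely a permutation of the coordinates and of the letters in each coordinate. During this frame, replace $f$ by $\pi^{-1}f\pi$ and $C_0$ by $\pi^{-1}C_0$.
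\item Feed each incoming vector $X$ to all the filters.
\item If some filter accepts $X$, emit a centre that covers $X$ from the list of the lowest such filter. Otherwise emit $f(X)$.
\end{enumerate}
The delay is zero. The memory, including $\pi$ and a counter for the frame, is $O(A^{j^*}L^{18})=O(A^{\mu L}/L)$.

\begin{theorem}
Let $0<\mu\le R_0$. For large $L$, the deterministic quantizer above has memory at most $A^{\mu L}$ and satisfies, for every $\bx$,
\[
\LRU_L(\bz)\le\Phi\big(R_L(\bx)\big)+o(1)
\]
with $\sigma=2\delta$. The randomized one has the same memory bound and, for every $\bx$, satisfies this inequality almost surely with $\sigma=\delta*\delta$.
\end{theorem}

\pf Fix an $L$-code and a frame, and take the filters' lists as they stand at the end of the frame. After a two-bit flag, a vector may be described in four ways:
\begin{itemize}
\item literally, in $L+O(1)$ digits;
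\item by $j$ and its place in the list of filter $j$, in $j+O(\log L)$ digits;
\item by its place in $C_0$, in $R_0L+o(L)$ digits;
\item by a word $w$ of the $L$-code, followed by $\gamma L+o(L)$ digits for its place among the members of $C_0$ within $\rho^*$ of $c_w$.
\end{itemize}
The length $\lambda$ of the shortest description satisfies Kraft's inequality.

Let $X$ be an input, $Z$ its output, $\ell=\ell(X)$, and $c(X)$ the reproduction given by the $L$-code. Call $X$ \emph{exceptional} if either
\begin{itemize}
\item[(a)] $\ell\le j^*$ and filter $\lceil\ell\rceil$ rejects $X$, or
\item[(b)] $d(f(X),c(X))>\rho^*$.
\end{itemize}
By Lemma 7, a word of length $\ell$ accounts for at most $NA^{-\ell}/L$ vectors of type (a). By Kraft's inequality there are at most $N/L$ of these in the frame.

In the deterministic case, the triangle inequality excludes (b). In the randomized case, given that $d(X,f(X))=aL$, the vector $f(X)$ is uniform on that sphere around $X$. It is thus distributed as $X$ plus independent symmetric noise of rate $a\le\delta$, conditioned on an event of probability at least $1/(L+1)$. Before conditioning, the mean distance from $c(X)$ is at most $(\delta*\delta)L$. By Hoeffding's inequality, (b) has probability at most $(L+1)e^{-2L^{1/3}}\le1/L$.

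The frames use independent isometries, and there are only finitely many maps $X\mapsto c(X)$. So almost surely, for all of these maps at once, the upper limiting frequency of (b) is at most $1/L$. Exceptional vectors thus contribute $O(1)$ to the long-run average of $\lambda$.

Now let $X$ be non-exceptional. If $\ell\le j^*$, then $Z$ comes from a filter $j\le\lceil\ell\rceil$, so $\lambda(Z)\le\ell+O(\log L)$. Moreover $\ell/L\le\Phi(\ell/L)$, since $\ell/L\le\mu$.

If $\ell>j^*$, then either $Z$ comes from a filter, at a cost of at most $j^*+O(\log L)\le\min\{\ell,R_0L\}+O(\log L)$, or $Z=f(X)$ and the last two descriptions are available. In both cases $\lambda(Z)\le L\varphi(\ell/L)+o(L)$. Here $\varphi(\ell/L)\le\Phi(\ell/L)+o(1)$, since $\ell/L\ge\mu-o(1)$.

Hence every non-exceptional vector satisfies
\[
\lambda(Z)\le L\,\Phi(\ell(X)/L)+o(L).
\]
For each $n$, take the $L$-code that is best for $X_1,\ldots,X_n$. Apply Lemma 6 to each complete frame, apply Jensen's inequality to $\Phi$, and let $n\to\infty$. \done

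Theorems 1--3 together prove (\ref{main}). With the filters omitted, the same proof shows that the one-state quantizer $f$ has redundancy at most $h(2\delta)-h(\delta)+o(1)$. So for $\mu\le1-h(2\delta)$, memory brings a deterministic quantizer no asymptotic gain in worst-case redundancy. Coins do bring one, since $h(\delta*\delta)<h(2\delta)$.

\lead{General distance measures.}
Finally, let $d$ be any distance measure on $L$-vectors such that the sets $B_c$ cover $\bA^L$. The subadditivity assumed in \cite{Z14} is not needed. The choice of $f$ below follows the square-root argument for universal set cover \cite{J}.

\begin{theorem}
Let $0<\mu<1$. For every such distance measure and large $L$, there is a deterministic zero-delay quantizer with memory $A^{\mu L}$ such that, for every $\bx$,
\[
\LRU_L(\bz)\le R_L(\bx)+\frac{1-\mu}{2}+o(1).
\]
For deterministic quantizers, no constant smaller than $(1-\mu)/2$ is valid for all alphabets and distance constraints.
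\end{theorem}

\pf Let $t=A^{L(1-\mu)/2}$. As long as some $B_c$ contains at least $t$ unassigned vectors of $\bA^L$, assign $f(X)=c$ to all of them. This uses at most $A^{L(1+\mu)/2}$ centres. Give each leftover vector any admissible reproduction $f(X)$. Every $B_c$ contains fewer than $t$ leftover vectors.

Run the deterministic quantizer above with this $f$. In the proof of Theorem 3, keep only exceptions of type (a), and replace the last two descriptions as follows. If $X$ is not a leftover vector, $f(X)$ is described by its place among the centres, in $L(1+\mu)/2+O(1)$ digits. If it is, $f(X)$ is described by the word $w$ for $X$ and the place of $X$ among the leftover vectors of $B_{c_w}$.

When $\ell(X)>j^*=\mu L-O(\log L)$, either description has length at most $\ell(X)+L(1-\mu)/2+O(\log L)$. Every other non-exceptional output comes from a filter and costs at most $\ell(X)+O(\log L)$, as before. Lemma 6 now gives the upper bound.

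For the converse, take Hamming distance with $\delta=(1-\mu)/2$. As $A\to\infty$, $h(a)\to a$ for each $0<a<1$. Hence $\mu\le R_0$ for large $A$, and
\[
\Delta=\min\{h(2\delta),1-\mu\}-h(\delta)\longrightarrow\frac{1-\mu}{2}.
\]
Theorem 1 with $r=\mu$ completes the proof. \done

\begin{thebibliography}{99}

\bibitem{Z14} J. Ziv, ``A constrained-dictionary version of LZ78 asymptotically achieves the finite-state compressibility with a distortion measure,'' arXiv:1409.1323, 2014.

\bibitem{ZL} J. Ziv and A. Lempel, ``Compression of individual sequences via variable-rate coding,'' \emph{IEEE Trans. Inform. Theory}, vol. 24, pp. 530--536, 1978.

\bibitem{CFJ} J. Cardinal, S. Fiorini and G. Joret, ``Tight results on minimum entropy set cover,'' \emph{Algorithmica}, vol. 51, pp. 49--60, 2008.

\bibitem{YK} E.-H. Yang and J. C. Kieffer, ``Simple universal lossy data compression schemes derived from the Lempel--Ziv algorithm,'' \emph{IEEE Trans. Inform. Theory}, vol. 42, pp. 239--245, 1996.

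\bibitem{M} N. Merhav, ``Lossy compression of individual sequences revisited: Fundamental limits of finite-state encoders,'' arXiv:2401.01779, 2024.

\bibitem{Z85} J. Ziv, ``On universal quantization,'' \emph{IEEE Trans. Inform. Theory}, vol. 31, pp. 344--347, 1985.

\bibitem{ZF} R. Zamir and M. Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' \emph{IEEE Trans. Inform. Theory}, vol. 38, pp. 428--436, 1992.

\bibitem{CH} R. Cont and M. Heidari, ``Deterministic causal quantization with bounded error: Adaptive reconstruction and entropy bounds,'' arXiv:2610.35933, 2026.

\bibitem{Za} R. Zamir, ``The rate loss in the Wyner--Ziv problem,'' \emph{IEEE Trans. Inform. Theory}, vol. 42, pp. 2073--2084, 1996.

\bibitem{H} L. H. Harper, ``Optimal numberings and isoperimetric problems on graphs,'' \emph{J. Combin. Theory}, vol. 1, pp. 385--393, 1966.

\bibitem{Mc} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1989, pp. 148--188.

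\bibitem{BCEG} A. Bagchi, A. Chaudhary, D. Eppstein and M. T. Goodrich, ``Deterministic sampling and range counting in geometric data streams,'' \emph{ACM Trans. Algorithms}, vol. 3, no. 2, 2007.

\bibitem{Li} N. Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, vol. 2, pp. 285--318, 1988.

\bibitem{AAABN} N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor, ``The online set cover problem,'' \emph{SIAM J. Comput.}, vol. 39, pp. 361--370, 2009.

\bibitem{J} L. Jia, G. Lin, G. Noubir, R. Rajaraman and R. Sundaram, ``Universal approximations for TSP, Steiner tree, and set cover,'' in \emph{Proc. 37th ACM Symp. Theory of Computing}, 2005, pp. 386--395.

\end{thebibliography}

\end{document}
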